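# Least Squares of Every Order as Polynomial Maximization: Equivalence under a Sharp Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zabolotnii (2026a) showed that optimally weighted second-order least squares and the degree-two polynomial maximization method (PMM) have one slope influence function in linear regression with four error moments. We extend the equivalence to every degree $S$ and to smooth nonlinear means with an intercept, with all weights estimated from the data. Existing theory at degree $S$ assumes $2S$ error moments. We show that $\max\{2,S-2\}$ suffice, so degrees two, three and four need only a finite variance. Both estimators attain the efficiency of the highest degree $s\le S$ whose moments of order $2s$ exist, without knowledge of $s$. The exponent $S-2$ is sharp for every $S\ge5$: under any weaker moment condition the equivalence can fail. For regularly varying tails a finite variance suffices at every degree, and in linear models the equivalence extends to tail indices below two, including Cauchy errors. We also give an exact finite-sample identity and determine when the equivalence holds without an intercept.

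**Keywords:** polynomial maximization method · higher-order least squares · nonlinear regression · heavy tails · orthogonal polynomials · sharp moment condition

## 1 Introduction

When regression errors are not Gaussian, powers of the residual carry information that ordinary least squares (OLS) leaves unused. The polynomial maximization method of Kunchenko (2002) collects it through an optimal polynomial estimating function of degree $S$. Second-order least squares (SLS; Wang, 2003; Wang and Leblanc, 2008) collects part of it by fitting two conditional moments of the response. Theorem 1 of Zabolotnii (2026a) connects the two: in linear regression, optimally weighted SLS and degree-two PMM have the same slope influence function.

That theorem passes through the population covariance matrix of the error powers, which at degree $S$ exists only if the error has $2S$ moments. The estimators themselves use a sample covariance matrix and can be computed whatever the tails. Two questions follow. Does the equivalence hold beyond degree two and beyond linear means? And how many moments does it really require?

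We answer both for a fixed degree and for independent and identically distributed (i.i.d.) errors that are independent of the design. There are four contributions.

1. *Equivalence at every degree.* With an intercept, least squares of order $S$ and degree-$S$ PMM share one influence function under $\max\{2,S-2\}$ error moments (Theorem 1). Their fixed-point equations agree exactly in every sample (Proposition 1).
2. *The limit when moments are missing.* The common variance-reduction coefficient is that of the highest degree the error law supports, and the usual plug-in coefficient estimates it consistently (Theorem 1).
3. *Sharpness.* For $S\ge5$, no moment condition of smaller order than $|e|^{S-2}$ guarantees the equivalence (Theorem 2). Regular variation of the tail can replace the moment condition (Theorems 1 and 3).
4. *The role of the intercept.* Without one, we give a necessary and sufficient condition for equivalence and the exact efficiency gap (Proposition 2).

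Section 2 defines the estimators and reviews earlier work. Section 3 states the equivalence, Section 4 treats the moment threshold, and Section 5 discusses scope. The longer proofs are in the Supplement that follows the conclusion.

## 2 Background and literature map

### 2.1 Notation

The model is
$$y_i=\mu(x_i,\theta_0)+e_i,\qquad i=1,\dots,N,\tag{1}$$
with $\theta_0$ interior to a finite-dimensional parameter set. Write $\mu_i(\theta)=\mu(x_i,\theta)$, $r_i(\theta)=y_i-\mu_i(\theta)$, $d_i(\theta)=\partial_\theta\mu_i(\theta)$ and $d_i=d_i(\theta_0)$. Put
$$m=\mathbb E d,\qquad Q=\mathbb E[dd^\top],\qquad \Sigma=Q-mm^\top .$$
The model *has an intercept* if the first coordinate of $\theta$ enters $\mu$ as an additive constant. It is *linear* if $\mu(x,\theta)=x^\top\theta$ with $\theta$ unrestricted.

The degree $S\ge2$ is fixed, and $\mathcal P_k$ is the space of polynomials in $t$ of degree at most $k$. For a measure $P$ we write $Pq=\int q\,dP$.

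Both estimators start from a pilot estimate $\tilde\theta$. Let $\bar r$ be the mean of the $r_i(\tilde\theta)$. Let $\tilde P$ be the empirical law of the centered residuals $\tilde e_i=r_i(\tilde\theta)-\bar r$, and let $\tilde\sigma^2=\tilde Pt^2$.

### 2.2 The polynomial maximization method

Suppose $\mathbb Ee^{2k}<\infty$ and $e$ has more than $k$ support points. The optimal polynomial of degree $k$ is the unique $p_k\in\mathcal P_k$ with
$$\mathbb E[p_k(e)q(e)]=\mathbb E[q'(e)]\quad\text{for all }q\in\mathcal P_k.\tag{2}$$
In the centered power basis this is Kunchenko's normal system. Put $I_k=\mathbb Ep_k(e)^2$ and $\sigma^2=\mathbb Ee^2$. The variance-reduction coefficient is $g_k=1/(\sigma^2I_k)$. Thus $g_1=1$, and $g_2=1-\gamma_3^2/(2+\gamma_4)$ in terms of skewness and excess kurtosis.

The plug-in polynomial $\hat p\in\mathcal P_S$ solves $\tilde P(\hat pq)=\tilde Pq'$ for all $q\in\mathcal P_S$. Put $\hat I=\tilde P\hat p^2$ and $\hat g_S=1/(\tilde\sigma^2\hat I)$. The PMM estimator $\hat\theta_P$ is a root nearest to $\tilde\theta$ of
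$$\sum_i d_i(\theta)\,\hat p(r_i(\theta))=0.\tag{3}$$
For a linear model with an intercept and the OLS pilot, this is the feasible equation of Zabolotnii (2026a, §4.5).

### 2.3 Least squares of order $S$

For $\alpha=(\alpha_2,\dots,\alpha_S)\in\mathbb R^{S-1}$, with $\alpha_0=1$ and $\alpha_1=0$, define
$$\mathcal C(\theta,\alpha)=\sum_i\rho_i^\top W_i\rho_i,\qquad 
\rho_{ik}=y_i^k-\sum_{j=0}^k\binom kj\mu_i(\theta)^{k-j}\alpha_j,\quad 1\le k\le S.\tag{4}$$
Here $W_i$ is the inverse covariance matrix of $(Y,\dots,Y^S)$ for $Y=\mu_i(\tilde\theta)+\varepsilon$ with $\varepsilon\sim\tilde P$. At $S=2$ this is the SLS criterion with the estimated optimal weight.

### 2.4 Earlier results: three strands

*Second-order least squares.* Wang and Leblanc (2008) derived the optimal weight and the limit law in nonlinear regression under fourth moments. Kim and Ma (2012) proved efficiency in the model that fixes two conditional moments, and pointed to higher moments as an extension.

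*Plug-in PMM.* Besides the degree-two equivalence, Zabolotnii (2026a, Proposition 3) obtained the slope law of feasible PMM under $2S$ moments of both error and design. Zabolotnii (2026b) gave the joint law with the intercept at $S=2$. Zabolotnii (2026c) treated nonlinear means with a square-integrable fractional-power basis; we use the residual centering of that paper. The design theory of Zabolotnii (2026d) also assumes $2S$ moments. Zabolotnii (2026e) avoids moments by changing to a characteristic-function basis.

*Moment restrictions and score estimation.* Newey (1988) and Im and Schmidt (2008) gain efficiency from functions of the residual that have finite variance. The integration-by-parts relation behind (2) also underlies the score estimators of Cox (1985) and Hyvärinen (2005). One step of our proof conditions on the order statistics of the errors, a device from rank theory (Hájek and Šidák, 1967).

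## 3 Least squares of order $S$ as degree-$S$ PMM

We use the following assumptions.

- **A1** (*errors*). The $e_i$ are i.i.d. and independent of the design, with mean zero and $0<\sigma^2<\infty$.
- **A2** (*tails*). Either (a) $\mathbb E|e|^{S-2}<\infty$, or (b) $\Pr(|e|>t)$ is regularly varying at infinity with a negative index.
- **A3** (*support*). The error law has more than $S$ support points.
- **A4** (*design*). The $x_i$ are i.i.d. and $Q$ is nonsingular. On a neighbourhood of $\theta_0$ the mean is twice continuously differentiable, with $\|\partial_\theta\mu\|\le B(x)$ and $\|\partial^2_\theta\mu\|\le B(x)^2$, where $B\ge1$ and $\mathbb EB^2<\infty$.
- **A5** (*pilot*). $\tilde\theta-\theta_0=O_p(N^{-1/2})$.

For $S\le4$, A2 follows from A1. In a linear model the only moment required by A4 is $\mathbb E\|x\|^2<\infty$, and OLS satisfies A5.

### 3.1 Common coordinates and an exact identity

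Suppose the residuals take more than $S$ distinct values. Let $\Phi=(\phi_1,\dots,\phi_S)^\top$ be the orthonormal polynomials of $\tilde P$ of degrees $1,\dots,S$, so that $\tilde P\Phi=0$ and $\phi_1=t/\tilde\sigma$. With $\hat b=\tilde P\Phi'$,
$$\hat p=\hat b^\top\Phi,\qquad \hat I=\|\hat b\|^2\ge\hat b_1^2=\tilde\sigma^{-2}.\tag{5}$$

Let $L$ be the linear functional on $\mathcal P_S$ with $Lt^k=\alpha_k$. The vector $\rho_i$ lists the values, on the powers, of the functional $q\mapsto q(y_i)-Lq(\cdot+\mu_i(\theta))$. This functional vanishes on constants. Hence $\rho_i^\top W_i\rho_i$ is unchanged if the powers are replaced, in both $\rho_i$ and $W_i$, by another basis of $\mathcal P_S$ modulo constants. In the basis $\Phi(\cdot-\mu_i(\tilde\theta))$ the weight is the identity, so
$$\mathcal C=\sum_i\|\Phi(r_i(\tilde\theta))-v_i\|^2,\qquad v_i=L\Phi(\cdot+\Delta_i),\qquad \Delta_i=\mu_i(\theta)-\mu_i(\tilde\theta).\tag{6}$$
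This is the degree-$S$ form of the triangular change of variables in Zabolotnii (2026a).

We use the coordinates $u=\sqrt N(\theta-\tilde\theta)$ and $\ell=\sqrt N\,L\Phi$. Then $\ell_1=0$, and $(\ell_2,\dots,\ell_S)$ is an invertible affine function of $\alpha$. The origin corresponds to $\theta=\tilde\theta$, $L=\tilde P$.

In a linear model, $\hat\theta_L$ is the $\theta$-part of any global minimizer of $\mathcal C$. In a nonlinear model it is the $\theta$-part of a stationary point with smallest $\|(u,\ell)\|$. The proof shows that there is a local minimizer with the same expansion.

**Proposition 1 (Exact fixed-point identity).** *Let the model have an intercept. Build (3) and (4) at any interior point $\tilde\theta$ whose residuals take more than $S$ distinct values. Then $(\tilde\theta,\alpha)$ is stationary for $\mathcal C$ for some $\alpha$ if and only if $\bar r=0$ and $\tilde\theta$ solves (3).*

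*Proof.* Let $\bar\Phi$ be the mean of the $\Phi(r_i(\tilde\theta))$. At $\theta=\tilde\theta$ the stationarity conditions are
$$\bar\Phi_k=L\phi_k\ \ (k\ge2),\qquad \sum_i d_i(\tilde\theta)(L\Phi')^\top\{\Phi(r_i(\tilde\theta))-L\Phi\}=0 .$$
Given the first conditions, the intercept coordinate of the last one reads $\bar r/\tilde\sigma^2=0$. If $\bar r=0$, then $\bar\Phi=0$. The first conditions then say $L=\tilde P$, and by (5) the last one is (3). ∎

Thus, when the weights are re-estimated and the PMM intercept is fixed by zero-mean residuals, the two methods have the same fixed-point equations.

### 3.2 Main equivalence theorem

Define the *effective degree*
$$s=\max\{k\le S:\ \mathbb Ee^{2k}<\infty\}.$$
Under A1 it is at least one.

**Theorem 1 (Least squares of order $S$ = PMM of degree $S$).** *Under A1–A5 both estimators exist with probability tending to one, and $\hat g_S\to_p g_s$. For $\bullet\in\{L,P\}$,*
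$$\sqrt N(\hat\theta_\bullet-\theta_0)=N^{-1/2}\sum_i\psi_\bullet(e_i,x_i)+o_p(1),$$
*where, with $J=I_s\Sigma+mm^\top/\sigma^2$,*
$$\psi_L=J^{-1}\Big\{(d-m)p_s(e)+\frac{me}{\sigma^2}\Big\},\qquad 
\psi_P=Q^{-1}\Big\{\frac{(d-m)p_s(e)}{I_s}+me\Big\}.\tag{7}$$
*If the model has an intercept, then $\psi_L=\psi_P$ and*
$$\hat\theta_L-\hat\theta_P=o_p(N^{-1/2}).$$
*In that case the asymptotic covariance of the coordinates other than the intercept is $g_s$ times the corresponding block of the least-squares covariance $\sigma^2Q^{-1}$.*

**Corollary 1 (A finite variance suffices through degree four).** *Consider simple linear regression with an intercept, $0<\operatorname{Var}(x)<\infty$, and the OLS pilot. Let $S\in\{2,3,4\}$ and assume only A1 and A3. Then the two slope estimators are asymptotically equivalent and normal with variance $c_2g_s/N$, where $c_2=\sigma^2/\operatorname{Var}(x)$. If $\mathbb Ee^4=\infty$, both are asymptotically equivalent to OLS.*

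*Proof sketch.* (The full proof is in Sections S1–S3.) The sample covariance matrix of the powers may diverge, so we work on the unit ball of polynomials in the empirical $L^2$ norm. By A3 their coefficients are bounded. For $q=\sum_{k\le S}a_kt^k$, Euler's identity gives
$$q'(t)=\frac{S\,q(t)}{t}-\sum_{k<S}(S-k)a_kt^{k-1}.\tag{8}$$
For large $|t|$, the empirical norm controls the first term, and the second is $O(|t|^{S-2})$. So $S-2$ moments make the derivatives uniformly integrable over the whole ball. This is enough to linearize both estimators. Every limit point of the ball is square integrable, hence of degree at most $s$, and this identifies the limit of $\hat p$ as $p_s$. ∎

### 3.3 What Theorem 1 adds to earlier results

The case $S=s=2$ with a linear mean recovers the slope equivalence of Zabolotnii (2026a), here with estimated weights. Two formulas in Theorem 1 have known special forms. At $S=s=2$, $J^{-1}$ is the covariance of Wang and Leblanc (2008). The form of $\psi_P$ appears, for a square-integrable basis, in Zabolotnii (2026c, Theorem 4).

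The additions are the equivalence at all degrees, the limit for $s<S$, and the reduced moment requirement:

| Degree $S$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Error moments in earlier PMM theory | 4 | 6 | 8 | 10 | 12 | 20 |
| Error moments in Theorem 1 | 2 | 2 | 2 | 3 | 4 | 8 |

The design requirement falls from $2S$ moments to two. The estimators need no trimming or regularization. Since $\hat g_S\to_p g_s$, the plug-in slope standard errors remain valid when $s<S$.

### 3.4 Where the equivalence stops: models without an intercept

Let $a=Q^{-1}m$ and $\kappa=m^\top Q^{-1}m$. The number $\kappa\in[0,1]$ is the squared $L^2$ norm of the projection of the constant $1$ on the span of the coordinates of $d$.

**Proposition 2 (Scope of the equivalence).** *Under A1–A5, $\sqrt N(\hat\theta_P-\hat\theta_L)$ is asymptotically centered normal with covariance*
$$\operatorname{Var}\psi_P-\operatorname{Var}\psi_L=\sigma^2\,\frac{(1-g_s)^2(1-\kappa)}{1-(1-g_s)\kappa}\;aa^\top.\tag{9}$$
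*The estimators are therefore equivalent if and only if $g_s=1$ or $\kappa\in\{0,1\}$. Otherwise least squares of order $S$ is strictly more efficient for every contrast not orthogonal to $a$.*

*Proof.* Independence and $\mathbb E(d-m)=0$ give
$$\operatorname{Var}\psi_L=\mathbb E[\psi_P\psi_L^\top]=J^{-1},\qquad \operatorname{Var}\psi_P=\sigma^2\{g_sQ^{-1}+(1-g_s)aa^\top\}.\tag{10}$$
Hence $\operatorname{Var}(\psi_P-\psi_L)$ is the left side of (9). Since $J=I_s\{Q-(1-g_s)mm^\top\}$, the Sherman–Morrison formula gives
$$J^{-1}=\sigma^2g_s\Big\{Q^{-1}+\frac{1-g_s}{1-(1-g_s)\kappa}\,aa^\top\Big\}.$$
Subtraction yields (9). ∎

## 4 The moment threshold

### 4.1 The exponent $S-2$ is sharp

The polynomial $t^{S-1}(1-t/M)$ vanishes at $M$ and has slope $-M^{S-2}$ there. An outlier at $M$ adds nothing to its empirical norm, yet dominates its empirical sensitivity once $M^{S-2}\gg N$. This mechanism can destroy the equivalence.

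**Theorem 2 (Sharpness).** *Let $S\ge5$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous with $\omega(t)=o(t^{S-2})$. Take $\mu(x,\theta)=\beta_0+\beta_1x$ with $x\sim\mathrm{Bernoulli}(1/2)$ and the OLS pilot. There are a symmetric error law satisfying A1, A3 and $\mathbb E\omega(|e|)<\infty$, sample sizes $N_j\to\infty$, and events $\mathcal E_j$ with $\Pr(\mathcal E_j)\to\exp(-1)$, such that conditionally on $\mathcal E_j$:*

1. *$\hat\theta_L-\theta_0=O_p(N_j^{-1/2})$;*
2. *for every $R$, with probability tending to one, equation (3) has no root with $\|\theta-\theta_0\|\le1/2$ and slope error at most $RN_j^{-1/2}$.*

*In particular, PMM is not $\sqrt N$-consistent, and the two estimators are not asymptotically equivalent.*

The proof is in Section S4. Even $\mathbb E[|e|^{S-2}/\log(2+|e|)]<\infty$ cannot replace A2(a).

### 4.2 Errors without a variance

The law in Theorem 2 has very long gaps in its tail, which regular variation excludes. For regularly varying tails the equivalence persists beyond A1.

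**Theorem 3 (Infinite variance).** *Consider a linear model with an intercept, A4, and the OLS pilot. Let the errors be i.i.d. and independent of the design, with $\Pr(|e|>t)$ regularly varying of index $-\nu$, where $0<\nu<2$. For every $S\ge2$, both estimators exist with probability tending to one, $1/\hat g_S=O_p(1)$, and*
$$\hat\theta_L-\hat\theta_P=o_p\big(\tilde\sigma\sqrt{\hat g_S/N}\big).$$

The two fits thus differ by a vanishing fraction of their plug-in standard error, even if the errors have no mean. No normal limit is claimed here. The proof is in Section S3.

## 5 Discussion

### 5.1 A degree that is too high

Under A2, choosing a degree whose moments do not exist has no first-order cost or benefit. Table 4 of Zabolotnii (2026a) leaves the asymptotic efficiency of degree-three PMM blank for Student $t_5$ errors. Theorem 1 supplies the entry. Here $s=2$ and $g_2=1$, so the asymptotic relative efficiency is exactly one. The simulated ratios in that table are $1.18$, $1.15$ and $1.11$ at sample sizes $200$, $1000$ and $2000$, which is compatible with a slow approach to this value.

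### 5.2 Limitations

The degree is fixed, and independence of errors and design is used throughout. We prove limit laws, without rates or convergence of mean squared errors. For nonlinear means the least-squares solution is local. Theorem 2 shows that $S-2$ is the best general moment condition; A2(b) shows that individual laws can do with less. Tail index exactly two with infinite variance is not covered.

## 6 Conclusion

The agreement between SLS and degree-two PMM extends to all degrees and to smooth nonlinear means with an intercept. It depends on control of the derivatives of empirically normalized polynomials, for which the sharp general requirement is $S-2$ moments. Moments of order $2s$ determine the size of the common efficiency gain. The corresponding thresholds for a growing degree and for a modelled conditional scale remain to be found.

# Supplementary material

Constants $C,c>0$ may depend on $S$ and on the error and design laws. We write $|q|$ for the largest absolute coefficient of a polynomial. We repeatedly use the fact that a nonnegative variable is $O_p(1)$, or $o_p(1)$, if its conditional mean is.

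## S1 Derivatives of empirically normalized polynomials

Let $P_N$ be the empirical law of the true errors. Put $\|q\|_N^2=P_Nq^2$ and $\mathcal B_N=\{q\in\mathcal P_S:\|q\|_N\le1\}$. Define
$$U_N(t)=\sup_{q\in\mathcal B_N}|q(t)|,\qquad G_N(t)=\sup_{q\in\mathcal B_N}\sum_{j\ge1}|q^{(j)}(t)|.$$
When $\|\cdot\|_N$ is a norm, expansion in an orthonormal basis gives $P_NU_N^2=S+1$.

For $q\in\mathcal P_n$ with $2\le n\le S$, identity (8) at degree $n$ and a direct bound on the higher derivatives give
$$\sum_{j\ge1}|q^{(j)}(t)|\le \frac{n|q(t)|}{|t|}+C|q|\,|t|^{n-2},\qquad |t|\ge1.\tag{S.1}$$

**Lemma S1.** *Assume A1–A3. Almost surely, for all large $N$, $|q|\le C\|q\|_N$ on $\mathcal P_S$. For every $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_N\Pr\{P_N(G_N1_{|t|>K})>\epsilon\}=0.\tag{S.2}$$
*Consequently*
$$P_NG_N=O_p(1),\qquad \max_iG_N(e_i)=o_p(N).\tag{S.3}$$

*Proof.* Choose a bounded interval on which the error law has more than $S$ support points. The empirical Gram matrix of $1,t,\dots,t^S$ restricted to this interval converges almost surely to a positive definite matrix. This proves the first claim. In particular $G_N$ is eventually bounded on each compact set, so (S.2) implies (S.3).

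Under A2(a), inequality (S.1) gives, for $K\ge1$,
$$P_N(G_N1_{|t|>K})\le S\sqrt{S+1}/K+CP_N(|t|^{S-2}1_{|t|>K}).$$
The law of large numbers then proves (S.2).

Under A2(b), put $H(R)=\Pr(|e|>R)$ and
$$D_{R,l}=\Big\{t:\ 1+\frac{2l}{2S+2}<\frac{|t|}R\le1+\frac{2l+1}{2S+2}\Big\},\qquad 0\le l\le S.$$
By regular variation there is $R_0\ge1$ such that, for $R\ge R_0$,
$$\Pr(e\in D_{R,l})\ge cH(R),\qquad c\le H(2R)/H(R)\le1-c.$$
Restrict $R$ to the values $2^kR_0$, $k\ge0$. Fix $\Lambda>1$, and let $R_N$ be the largest such value with $NH(R_N)\ge\Lambda$. Then $NH(R_N)\le\Lambda/c$. Hence $O_p(1)$ errors exceed $R_N$ in modulus, and $\max_i|e_i|=O_p(R_N)$.

By Chebyshev's inequality, the event
$$P_N(D_{R,l})\ge cH(R)/2\quad\text{for all }l\text{ and all }R\le R_N$$
has probability at least $1-C\sum_{R\le R_N}\{NH(R)\}^{-1}\ge1-C/\Lambda$. On this event, for each $q\in\mathcal B_N$, every $D_{R,l}$ contains a point where $|q(t)|\le CH(R)^{-1/2}$. These $S+1$ points lie in $[-2R,2R]$ and are $R/(2S+2)$-separated. Lagrange interpolation gives
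$$|q^{(j)}(t)|\le CR^{-j}H(R)^{-1/2}(1+|t|/R)^S,\qquad R\le R_N.\tag{S.4}$$

For $K\ge2R_0$, the contribution of $K<|t|\le2R_N$ to $P_NG_N$ is therefore at most
$$C\sum_{K/2\le R\le R_N}R^{-1}H(R)^{-1/2}P_N(|t|>R),$$
a variable with mean at most $C/K$. Beyond $2R_N$ there are $O_p(1)$ errors, and at each of them $G_N=O_p(\sqrt N)$ by (S.4) with $R=R_N$. The limit superior in (S.2) is thus at most $C/\Lambda+C/(K\epsilon)$. Let $K\to\infty$ and then $\Lambda\to\infty$. ∎

## S2 Local expansions of the two estimators

In this section we assume A4, A5 and the following condition, which allows the errors to form a triangular array.

**Condition E.** The errors are exchangeable and independent of the design. With probability tending to one, $\|\cdot\|_N$ is a norm on $\mathcal P_S$. Moreover (S.3) holds, $P_Nt^2=O_p(1)$, and $\zeta:=N^{-1/2}\sum_ie_i=O_p(1)$.

Write $B_i=B(x_i)$, $\Gamma_i=U_N(e_i)+G_N(e_i)$ and $\eta_N=N^{-1/2}\max_iB_i$. Then
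$$\eta_N=o_p(1),\qquad N^{-1}\sum_iB_i^2\Gamma_i=O_p(1),\qquad N^{-2}\sum_iB_i^2\Gamma_i^2=o_p(1).\tag{S.5}$$
The first relation follows from $\mathbb EB^2<\infty$. For the other two, condition on the errors and use (S.3) and $P_NU_N^2=S+1$.

Put $\xi(q)=N^{-1/2}\sum_i(d_i-m)q(e_i)$. Given the errors, each member of a $P_N$-orthonormal basis has $\mathbb E\|\xi(q)\|^2=\operatorname{tr}\Sigma$. Hence
$$\sup_{q\in\mathcal B_N}\|\xi(q)\|=O_p(1).\tag{S.6}$$

**Lemma S2.** *Let $\theta=\theta_0+h/\sqrt N$, $\theta'=\theta_0+h'/\sqrt N$ and $e_i^*=r_i(\theta)-z/\sqrt N$. The following hold uniformly over $q\in\mathcal B_N$ and bounded $h,h',z$.*

(a) $N^{-1}\sum_i\{q(e_i^*)-q(e_i)\}^2=o_p(1)$.

(b) $N^{-1}\sum_iV(x_i)q^{(j)}(e_i^*)=\mathbb EV\cdot P_Nq^{(j)}+o_p(1)$, *for $j\ge0$ and any fixed function $V$ with $|V|\le CB^2$.*

(c) $N^{-1/2}\sum_iq(e_i^*)=\sqrt NP_Nq-(m^\top h+z)P_Nq'+o_p(1)$.

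(d) $N^{-1/2}\sum_i\{d_i(\theta')-m\}q(e_i^*)=\xi(q)-\Sigma h\,P_Nq'+O(|P_Nq|)+o_p(1)$.

*Proof.* We have $|e_i^*-e_i|=O(B_i/\sqrt N)$. With probability tending to one this is at most one for all $i$. Taylor's formula for polynomials then gives
$$|q^{(j)}(e_i^*)-q^{(j)}(e_i)|=O(B_i\Gamma_i/\sqrt N),\qquad j\ge0.\tag{S.7}$$
Together with (S.5), this proves (a) and reduces (b) to the case $e_i^*=e_i$.

In that case it suffices, by linearity, to treat a $P_N$-orthonormal basis. Condition on the errors, split $V$ at $|V|=T$, and center both parts. The bounded part contributes variance at most $T^2N^{-2}\sum_i\Gamma_i^2=o_p(1)$. The other part contributes absolute mean at most $2\mathbb E[|V|1_{|V|>T}]\,N^{-1}\sum_i\Gamma_i$. Letting $T\to\infty$ proves (b).

By A4, $\sqrt N(e_i-e_i^*)=d_i^\top h+z+O(\eta_NB_i)$. Hence
$$\sqrt N\{q(e_i^*)-q(e_i)\}=-(d_i^\top h+z)q'(e_i)+O(\eta_NB_i\Gamma_i).$$
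Multiply by $1$ or by $d_i-m$, average, and apply (b). This gives (c), and (d) for $h'=0$.

Finally, $\sqrt N\{d_i(\theta')-d_i\}=\partial_\theta^2\mu_i(\theta_0)h'+O(\Omega_N(x_i))$. Here $\Omega_N$ is the oscillation of $\partial^2_\theta\mu$ over the shrinking range of $\theta'$, and $\mathbb E\Omega_N\to0$ by dominated convergence. By (b), the first term contributes $O(|P_Nq|)+o_p(1)$ to (d). The second contributes $O(N^{-1}\sum_i\Omega_N(x_i)\Gamma_i)=o_p(1)$. ∎

**Lemma S3.** *Under A4, A5 and Condition E, both estimators exist with probability tending to one, and $\hat I=O_p(1)$. With $\hat J=\hat I\Sigma+mm^\top/\tilde\sigma^2$,*
$$\begin{aligned}\sqrt N(\hat\theta_P-\theta_0)&=Q^{-1}\{\xi(\hat p)/\hat I+m\zeta\}+o_p(1),\\ 
\sqrt N(\hat\theta_L-\theta_0)&=\hat J^{-1}\{\xi(\hat p)+m\zeta/\tilde\sigma^2\}+o_p(1).\end{aligned}\tag{S.8}$$
*If the model has an intercept, the two leading terms are equal.*

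*Proof. Step 1 (the residual polynomials).* Put $\tilde u=\sqrt N(\tilde\theta-\theta_0)$ and
$$w=\sqrt N\bar r=\zeta-m^\top\tilde u+o_p(1).$$
Both are $O_p(1)$, so Lemma S2 applies to $e_i^*=\tilde e_i$. By part (a), $\tilde Pq^2=\{1+o_p(1)\}P_Nq^2$ uniformly on $\mathcal P_S$. So with probability tending to one, $\Phi$ exists and $\|\phi_k\|_N\le2$. Also $\tilde\sigma=O_p(1)$. By part (b),
$$P_N\Phi=o_p(1),\qquad P_N\Phi'=\hat b+o_p(1),\qquad \tilde P\Phi^{(j)}=O_p(1)\quad(j\ge1).$$
By (5), $\hat I$ and $1/\hat I$ are $O_p(1)$.

Let $\theta=\tilde\theta+u/\sqrt N$. Apply (c) to $r_i(\theta)$ and to $\tilde e_i$, subtract, and use $\tilde P\Phi=0$. Then apply (d). Uniformly for bounded $u$ and $h'$,
$$\begin{aligned}N^{-1/2}\sum_i\phi_k(r_i(\theta))&=\hat b_k(w-m^\top u)+o_p(1),\\
N^{-1/2}\sum_id_i(\theta')\phi_k(r_i(\theta))&=\xi(\phi_k)+\hat b_k(mw-\Sigma\tilde u-Qu)+o_p(1).\end{aligned}\tag{S.9}$$
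Put $Z=\xi(\hat p)-\hat I\Sigma\tilde u$, which is $O_p(1)$.

*Step 2 (PMM).* Let $\Psi(u)$ be the left side of (3) divided by $\sqrt N$. By (S.9),
$$\Psi(u)=Z+\hat I(mw-Qu)+o_p(1)$$
uniformly on bounded sets. With arbitrarily high probability for large $N$, the map $u\mapsto u+(\hat IQ)^{-1}\Psi(u)$ sends a sufficiently large fixed ball into itself. Brouwer's theorem gives a root in that ball. The nearest root is therefore $O_p(1)$ and equals $Q^{-1}(Z/\hat I+mw)+o_p(1)$. Adding $\tilde u$ gives the first line of (S.8).

*Step 3 (the gradient of the criterion).* Since $L1=1$,
$$Lq=\tilde Pq+N^{-1/2}\sum_k\ell_k\tilde P(\phi_kq),\qquad q\in\mathcal P_S .$$
By (S.5) and (S.7), $\tilde P\|\Phi^{(j)}\|^2=o_p(N)$ for $j\ge1$. The Cauchy–Schwarz inequality therefore gives
$$c_{jk}:=N^{-1/2}\tilde P(\phi_k\Phi^{(j)})=o_p(1),\qquad L\Phi^{(j)}=\tilde P\Phi^{(j)}+\sum_k\ell_kc_{jk}.\tag{S.10}$$
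Taylor's formula gives exactly
$$v_i=\ell/\sqrt N+\sum_{j\ge1}\Delta_i^jL\Phi^{(j)}/j!.\tag{S.11}$$

Now let $(u,\ell)$ be bounded. All remainders in this step are uniform in $(u,\ell)$ and $i$. We have $\sqrt N\Delta_i=d_i^\top u+o_p(1)B_i$ and $d_i(\theta)=d_i+o_p(1)B_i$. Hence
$$\sqrt Nv_i=\ell+\hat b\,d_i^\top u+o_p(1)B_i,$$
$$L\Phi'(\cdot+\Delta_i)=L\Phi'+N^{-1/2}\{(d_i^\top u)L\Phi''+o_p(1)B_i\}.\tag{S.12}$$
Write $\Phi_i=\Phi(r_i(\tilde\theta))$. From (6),
$$-\tfrac12\partial_u\mathcal C=N^{-1/2}\sum_id_i(\theta)\{L\Phi'(\cdot+\Delta_i)\}^\top(\Phi_i-v_i).$$
This sum has three parts.

- The term $L\Phi'=\hat b+o_p(1)$ in (S.12) does not depend on $i$. Paired with $\Phi_i$, it contributes $Z+\hat Imw+o_p(1)$ by (S.9).
- The rest of (S.12), paired with $\Phi_i$, contributes $o_p(1)$. This follows from Lemma S2(b), $P_N\Phi=o_p(1)$ and (S.5).
- The terms with $v_i$ contribute $-m\hat b^\top\ell-\hat IQu+o_p(1)$ by the law of large numbers.

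For $k\ge2$, (S.10) and (S.11) give
$$-\tfrac12\partial_{\ell_k}\mathcal C=N^{-1/2}\sum_i(\Phi_i-v_i)_k+\sum_{j\ge1}\frac{c_{jk}^\top}{j!}\sum_i\Delta_i^j(\Phi_i-v_i).$$
Each inner sum in the last term is $O_p(1)$. For $\sum_i\Delta_i\Phi_i$, write $\Delta_i=N^{-1/2}\int_0^1d_i(\tilde\theta+\tau u/\sqrt N)^\top u\,d\tau$ and use (S.9). All the other pieces are bounded by $O_p(1)N^{-1}\sum_iB_i^2(1+\Gamma_i)$. Since $c_{jk}=o_p(1)$, the right side equals $\hat b_k(w-m^\top u)-\ell_k+o_p(1)$.

Thus, uniformly on bounded sets, the gradient of $\mathcal C$ is within $o_p(1)$ of the gradient of
$$\mathcal C_0(u,\ell)=-2u^\top Z+\hat Iu^\top\Sigma u+\|\ell+\hat b(m^\top u-w)\|^2,\qquad \ell_1=0.$$

*Step 4 (the local solution).* The quadratic part of $\mathcal C_0$ is
$$u^\top\hat Ju+\sum_{k\ge2}(\ell_k+\hat b_km^\top u)^2 .$$
Since $\hat J\succeq Q/\tilde\sigma^2$ and $\hat b=O_p(1)$, the Hessian is positive definite with inverse $O_p(1)$. The linear coefficients are $O_p(1)$.

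Integrate the gradient approximation. With arbitrarily high probability for large $N$, $\mathcal C$ exceeds $\mathcal C(0,0)$ on a sufficiently large fixed sphere. It then has a local minimizer inside the sphere. Every $O_p(1)$ sequence of stationary points is within $o_p(1)$ of the minimizer of $\mathcal C_0$, whose $u$-part is $\hat J^{-1}(Z+mw/\tilde\sigma^2)$. Adding $\tilde u$ gives the second line of (S.8).

*Step 5 (global minimizers in a linear model).* It suffices to show that the closed set $\{\mathcal C\le\mathcal C(0,0)\}$ has radius $O_p(1)$. On this set,
$$\sum_i\|v_i\|^2\le2\sum_i\Phi_i^\top v_i.\tag{S.13}$$
Each vector $(v_{ik})_{i\le N}$ lies in the space $\mathcal V\subset\mathbb R^N$ of evaluations of polynomials in $x$ of degree at most $S$. This space has bounded dimension and depends only on the design. We show that the projection of $(\Phi_{ik})_{i\le N}$ on $\mathcal V$ has Euclidean length $O_p(1)$.

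Its component along the constant vector $\mathbf 1$ is $O_p(1)$ by (S.9). Let $\Pi$ be the orthogonal projection on $\mathcal V\cap\mathbf 1^\perp$. Condition on the design and on the order statistics of the errors. The errors are then a uniform random permutation of fixed numbers. If $q$ is a nonconstant orthonormal polynomial of $P_N$, the vector $(q(e_i))_i$ has mean zero and covariance $\frac N{N-1}(\mathrm{Id}-\mathbf 1\mathbf 1^\top/N)$. So $\|\Pi(q(e_i))_i\|=O_p(1)$ uniformly on $\mathcal B_N$.

By (S.7), replacing $e_i$ by $r_i(\tilde\theta)$ changes this length by at most $O_p(1)N^{-1/2}\sum_iB_i\Gamma_i\Pi_{ii}^{1/2}$. The conditional mean of the normalized sum is at most
$$\Big(N^{-1}\sum_i\Gamma_i\Big)\Big(N^{-1}\sum_iB_i^2\Big)^{1/2}(\operatorname{tr}\Pi)^{1/2}=O_p(1).$$
This proves the bound on the projection.

Now (S.13) gives $\sum_i\|v_i\|^2=O_p(1)$ uniformly on the set. Since $v_{i1}=\Delta_i/\tilde\sigma$ and $Q$ is nonsingular, $u=O_p(1)$. Averaging (S.11) over $i$ and using (S.10) gives $\|\ell\|\le O_p(1)+o_p(1)\|\ell\|$. Hence $\ell=O_p(1)$.

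*Step 6 (the intercept).* Let $\iota$ be the first coordinate vector. With an intercept, $Q\iota=m$, $m^\top\iota=1$ and $\Sigma\iota=0$. Thus $\hat J^{-1}m/\tilde\sigma^2=\iota=Q^{-1}m$.

If $\iota^\top f=0$, then $m^\top Q^{-1}f=0$, so $\hat JQ^{-1}f=\hat If$. That is, $\hat J^{-1}f=Q^{-1}f/\hat I$. This applies to $f=\xi(\hat p)$, so the leading terms in (S.8) agree. ∎

## S3 Proofs of Theorems 1 and 3

### S3.1 Proof of Theorem 1 and Corollary 1

By Lemma S1 and A1, Condition E holds. It remains to identify the limit of $\hat p$. We claim that
$$\sup_{q\in\mathcal B_N}|P_N(q'-p_sq)|=o_p(1).\tag{S.14}$$
Split the integral at $|t|=K$, with $K$ an integer. The outer part is at most
$$P_N(G_N1_{|t|>K})+\{P_N(p_s^21_{|t|>K})\}^{1/2}.$$
By (S.2) and $\mathbb Ep_s^2<\infty$, this tends to zero in probability as $N\to\infty$ and then $K\to\infty$.

For the inner part, fix a sample path on which all empirical moments truncated at integers converge. By Lemma S1, any sequence $q_N\in\mathcal B_N$ has bounded coefficients. A limit point $q$ satisfies $\mathbb E[q^21_{|e|\le K'}]\le1$ for every $K'$. Hence $\mathbb Eq^2\le1$, which forces $q\in\mathcal P_s$. Therefore, almost surely,
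$$\limsup_N\sup_{q\in\mathcal B_N}\big|P_N\{(q'-p_sq)1_{|t|\le K}\}\big|\le\sup_{q\in\mathcal P_s,\ \mathbb Eq^2\le1}\big|\mathbb E[(q'-p_sq)1_{|e|\le K}]\big|.$$
By (2) and finite dimensionality, the right side tends to zero as $K\to\infty$. This proves (S.14).

By the definition of $\hat p$ and Lemma S2(a),(b), uniformly on $\mathcal B_N$,
$$\tilde P\{(\hat p-p_s)q\}=\tilde P(q'-p_sq)=P_N(q'-p_sq)+o_p(1)=o_p(1).$$
The two empirical norms are asymptotically equal, so $\|\hat p-p_s\|_N=o_p(1)$. It follows that $\hat I\to_pI_s$. Since $\tilde\sigma\to_p\sigma$, also $\hat g_S\to_pg_s$. By (S.6), $\xi(\hat p)=\xi(p_s)+o_p(1)$. Substitution in (S.8) gives (7).

With an intercept, the algebra of Step 6, applied to $J$ and $f=d-m$, gives $\psi_L=\psi_P$. The covariance statement follows from (10), because then $a=\iota$.

For Corollary 1, A2(a) holds because $S-2\le2$. If $\mathbb Ee^4=\infty$, then $s=1$ and $p_s=t/\sigma^2$. So (7) reduces to the OLS influence function $Q^{-1}de$. ∎

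### S3.2 Proof of Theorem 3

Let $\bar e$ and $\sigma_N^2$ be the empirical mean and variance of the errors, and put $\varepsilon_i=(e_i-\bar e)/\sigma_N$. By (3), (5) and (6), both estimators are equivariant under $y_i\mapsto(y_i-x_i^\top\gamma)/c$ with $c>0$, and $\hat g_S$ is invariant. Since the model has an intercept, we may take $y_i=\varepsilon_i$ and $\theta_0=0$.

The $\varepsilon_i$ are exchangeable and independent of the design, with empirical mean zero and variance one. They take more than $S$ distinct values with probability tending to one. Conditioning on them shows that OLS satisfies A5.

To verify (S.3), use $R_N$ and (S.4). Their derivation needed only regular variation. Karamata's theorem (Bingham, Goldie and Teugels, 1987) gives $\mathbb E[e^21_{|e|\le R}]=O(R^2H(R))$ for $\nu<2$. Together with $\max_i|e_i|=O_p(R_N)$ and $NH(R_N)=O(1)$, this yields $\sigma_N=O_p(R_N/\sqrt N)$.

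If $p\in\mathcal P_S$ and $N^{-1}\sum_ip(\varepsilon_i)^2\le1$, then $q(t)=p((t-\bar e)/\sigma_N)$ belongs to $\mathcal B_N$. On the event where (S.4) holds,
$$|p^{(j)}(\varepsilon_i)|=\sigma_N^j|q^{(j)}(e_i)|=O_p(N^{(1-j)/2})=O_p(1),\qquad j\ge1,$$
uniformly in $p$ and $i$. That event has probability at least $1-C/\Lambda$, with $\Lambda$ arbitrary. So the $\varepsilon_i$ satisfy Condition E.

On the original scale, Lemma S3 gives $\hat\theta_L-\hat\theta_P=o_p(\sigma_N/\sqrt N)$ and $1/\hat g_S=O_p(1)$. Lemma S2(a) gives $\tilde\sigma/\sigma_N\to_p1$. ∎

## S4 Proof of Theorem 2

*Step 1 (the law).* Start from $M_0=1$ and $N_0=2$. Choose $M_j$ recursively so large that, with $N_j=\lceil M_j^{S-2}/M_{j-1}^S\rceil$,
$$M_j\ge(2M_{j-1})^j,\qquad N_j\ge2^jN_{j-1},\qquad \omega(M_j)+M_j^{S-3}\le2^{-j}N_j .$$
This is possible because $\omega(t)=o(t^{S-2})$. Put mass $1/(2N_j)$ at each of $\pm M_j$, $j\ge1$. Spread the remaining mass, which is at least $1/2$, uniformly on $[-1,1]$. Then
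$$\mathbb E\omega(|e|)<\infty,\qquad \mathbb E|e|^{S-3}<\infty,\qquad \mathbb E|e|^{S-2}=\infty.$$
The law is symmetric and satisfies A3. It satisfies A1 because $S\ge5$.

Write $N=N_j$, $M=M_j$ and $A=M_{j-1}$. As $j\to\infty$,
$$A\to\infty,\qquad A=M^{o(1)}=N^{o(1)},\qquad M^{S-3}\le N\le M^{S-2},\qquad M^{S-2}/N\sim A^S .$$
Let $\mathcal E_j$ be the event that exactly one error has modulus $M$ and all the others have modulus at most $A$. Since $N_j\sum_{k>j}1/N_k\to0$, we have $\Pr(\mathcal E_j)\to\exp(-1)$.

Condition on $\mathcal E_j$. By symmetry in the sign and in the two group labels, assume that the outlier equals $+M$ and has $x=1$. The other observations form the *bulk*. Their errors are i.i.d. with the law $P^\circ$ of $e$ given $|e|\le A$. Write $\|\cdot\|_\circ$ and $\langle\cdot,\cdot\rangle_\circ$ for its norm and inner product. The law $P^\circ$ is at most twice the error law. Its uniform component gives $|q|\le C\|q\|_\circ$ on $\mathcal P_S$.

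The group means of the errors satisfy $\bar e_0,\bar e_1=O_p(N^{-1/2})$, and $\tilde\sigma=O_p(1)$, because $M^2\le N$. The residuals are $\tilde e_i=e_i-\bar e_{x_i}$. The outlying residual is $\tilde M=M-\bar e_1$.

By Chebyshev's inequality, in either group the bulk average of $e_i^k$ or $\tilde e_i^k$ is
$$P^\circ t^k+O_p(A^k/\sqrt N)=P^\circ t^k+o_p(1),\qquad k\le2S.\tag{S.15}$$

*Step 2 (the unit ball).* Let $\tilde{\mathcal B}=\{q\in\mathcal P_S:\tilde Pq^2\le1\}$. The estimates in this step are uniform on $\tilde{\mathcal B}$ and hold with probability tending to one. By (S.15), $|q|\le C$.

Write $q=a_St^S+q_\flat$ with $q_\flat\in\mathcal P_{S-1}$. Since $|q(\tilde M)|\le\sqrt N\le M^{S-1}$, we get $a_S=O(1/M)$. The top term is therefore negligible on the bulk, and
$$\tilde Pq^2=\|q_\flat\|_\circ^2+q(\tilde M)^2/N+o_p(1).\tag{S.16}$$
Inequality (S.1) at degree $S-1$, with $\mathbb E|e|^{S-3}<\infty$, gives
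$$P^\circ|f^{(k)}|\le C\|f\|_\circ,\qquad f\in\mathcal P_{S-1},\ k\ge1.\tag{S.17}$$
Hence the bulk averages of $q'(\tilde e_i-\Delta)$ are $O_p(1)$, uniformly for $|\Delta|\le1$.

Let $\pi=\pi_j$ be the orthonormal polynomial of $P^\circ$ of degree $S-1$, with leading coefficient $\gamma>0$. Then $1/\gamma=\langle t^{S-1},\pi\rangle_\circ\le A^{S-1}$, so
$$\lambda:=\gamma\tilde M^{S-2}/N\ge\{1+o_p(1)\}A\to\infty .$$
The coefficient of $t^{S-1}$ in $q$ is $\gamma\langle q_\flat,\pi\rangle_\circ$. Also $q^{(k)}(\tilde M)=O(M^{S-3})$ for $k\ge2$. Identity (8) and Taylor's formula give
$$q'(\tilde M-\Delta)/N=-\lambda\langle q_\flat,\pi\rangle_\circ+O(1),\qquad|\Delta|\le1.\tag{S.18}$$
In particular, $\tilde Pq'=-\lambda\langle q_\flat,\pi\rangle_\circ+O_p(1)$.

*Step 3 (the fitted polynomial).* The polynomial $p=\hat p/\sqrt{\hat I}$ maximizes $\tilde Pq'$ on $\tilde{\mathcal B}$. Consider the competitor $q(t)=-\pi(t)(1-t/\tilde M)$. It vanishes at $\tilde M$, and its coefficients differ from those of $-\pi$ by $O(1/M)$. So $\tilde Pq^2\to_p1$ and $\langle q_\flat,\pi\rangle_\circ\to_p-1$.

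Comparing $p$ with the normalized competitor gives $\langle p_\flat,\pi\rangle_\circ\le-1+o_p(1)$. By (S.16),
$$\|p_\flat+\pi\|_\circ=o_p(1),\qquad p(\tilde M)=o_p(\sqrt N).\tag{S.19}$$

Next we show that $p$ has vanishing sensitivity on the bulk. The coefficients of $\pi_j$ are bounded. By truncation, any limit point $\pi_\infty$ satisfies $\mathbb E\pi_\infty^2\le1$. Since $\mathbb E|e|^{S-2}=\infty$, its degree is below $S-1$. So $\langle\pi_j,\pi_\infty\rangle_\circ=0$ for all $j$.

The part of this inner product over $|t|>K$ has modulus at most $(2\mathbb E[\pi_\infty^21_{|e|>K}])^{1/2}$. Passing to the limit along the subsequence, and then letting $K\to\infty$, gives $\mathbb E\pi_\infty^2=0$. Thus $|\pi_j|\to0$. By (S.1),
$$P^\circ(|\pi_j'|1_{|t|>K})\le S/K+C\,\mathbb E[|e|^{S-3}1_{|e|>K}],$$
so $P^\circ\pi_j'\to0$. With (S.17) and (S.19), this gives
$$P^\circ p_\flat'=o_p(1).\tag{S.20}$$

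*Step 4 (group sums).* Let $T(q)$ be $\sqrt N$ times the difference between the bulk averages of $q(e_i)$ in groups $0$ and $1$. Expansion in a $P^\circ$-orthonormal basis gives $|T(q)|\le O_p(1)\|q\|_\circ$ uniformly on $\mathcal P_S$. The polynomial $\pi$ has mean zero and variance one under $P^\circ$, and is $o(\sqrt N)$ uniformly on $[-A,A]$. Lindeberg's theorem, given the design, yields $T(\pi)\to_d\mathcal N(0,4)$.

Let $q\in\tilde{\mathcal B}$ with $\tilde Pq=0$. Let $n_x$ be the bulk size of group $x$, and $\bar q_x$ the bulk average of $q(\tilde e_i)$ in it. Then $n_0\bar q_0+n_1\bar q_1=-q(\tilde M)$, so
$$\bar q_0=\{n_1(\bar q_0-\bar q_1)-q(\tilde M)\}/(N-1).$$
Use $q(\tilde e_i)=q(e_i)-\bar e_{x_i}q'(e_i)+O_p(A^S/N)$ on the bulk, together with (S.15). Uniformly in such $q$,
$$\frac1{\sqrt N}\sum_{x_i=0}q(\tilde e_i)=\frac14\Big\{T(q_\flat)-\sqrt N(\bar e_0-\bar e_1)P^\circ q_\flat'\Big\}-\frac{q(\tilde M)}{2\sqrt N}+o_p(1)=O_p(1).\tag{S.21}$$
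The sum over all of group $1$ is the negative of this one.

*Step 5 (least squares of order $S$).* In (6), $v_i$ depends only on the group of $i$. Bounded $v_i$ force bounded $\theta$ and $L$, so the minimum of $\mathcal C$ is attained. Apply (S.21) to $q=\phi_k$. Then (S.13) shows that both values of $v_i$ are $O_p(N^{-1/2})$ at any minimizer. Since $v_{i1}=\Delta_i/\tilde\sigma$, part 1 follows.

*Step 6 (PMM).* Let $\delta_x=\mu(x,\theta)-\mu(x,\tilde\theta)$. Equation (3) is equivalent to $f_0(\delta_0)=f_1(\delta_1)=0$, where
$$f_x(\delta)=N^{-1/2}\sum_{x_i=x}p(\tilde e_i-\delta).$$
By (S.19)–(S.21),
$$f_0(0)=-T(\pi)/4+o_p(1)\to_d\mathcal N(0,1/4).$$
Group $0$ contains no outlier. So (S.15) and (S.20) give $f_0(z/\sqrt N)=f_0(0)+o_p(1)$ uniformly for bounded $z$. The limit law has no atom at zero. Hence, for every $R'$, the probability that $f_0$ vanishes somewhere on $|\delta|\le R'/\sqrt N$ tends to zero.

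In group $1$, (S.18) and (S.19) give $f_1'(\delta)=-\sqrt N\lambda\{1+o_p(1)\}$ uniformly for $|\delta|\le1$. Since $f_1(0)=O_p(1)$, every zero of $f_1$ in that interval is $o_p(N^{-1/2})$.

With probability tending to one, a root with $\|\theta-\theta_0\|\le1/2$ has $|\delta_0|,|\delta_1|\le1$. Its slope error is
$$\delta_1-\delta_0+\bar e_1-\bar e_0=-\delta_0+O_p(N^{-1/2}).$$
Since $\sqrt N|\delta_0|$ exceeds any fixed bound with probability tending to one, part 2 follows. ∎
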